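# Rate versus Error in Minimizing Age of Information: A Short Proof of the Threshold Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a source that sends status updates back to back and picks one of two transmission rates for each update. Each rate has a fixed delay and independent errors, the faster rate fails more often, and outcomes are known at once. Yao, Bedewy and Shroff showed that the associated average cost Markov decision process has an optimal policy of threshold type. We give a short proof of this theorem for all parameter values, with the threshold allowed to be infinite when the two rates have equal mean delays. The proof writes down a solution of the optimality equation and needs only the intermediate value theorem and a telescoping sum. The same change of cost shortens the proof of their quasi-convexity theorem, on their full range of the cost parameter. When the slower rate has the smaller mean delay, it also gives an age-optimal threshold as the root of one increasing piecewise linear equation.

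**Keywords:** age of information, rate selection, average cost, threshold policy

## 1 Introduction

The *age of information* [2] measures how old the newest update at a receiver is. A transmitter with several rates faces a conflict in keeping it small. A fast transmission leaves a small age when it succeeds, but a slow one is more likely to succeed. Yao, Bedewy and Shroff [1] resolved this conflict for two rates. Their main theorem [1, Theorem 4.1] says that it is optimal to use the rate with the larger mean delay up to an age threshold, and the other rate beyond it.

Several works treat threshold policies for heterogeneous transmissions. One group obtains the structure from supermodularity. The proof in [1] introduces a discounted problem and solves it by a weighted-norm theorem from [3]. It then proves super- or submodularity by induction along value iteration, takes a limit of policies as the discount factor tends to one, and verifies the conditions of [4] for the limit to be optimal. We know of no other proof of this theorem. In [5], supermodularity is combined with further arguments to treat a fast Markovian channel paired with a slow error-free one.

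Another group works with explicit expressions. In [6], given multi-threshold server selection policies are evaluated exactly. The work closest to ours in method is [7], which uses one-step look-ahead and a value function that is affine above the threshold. There, both actions have the same failure probability, only one of them resets the age, and solvability of the optimality equation is taken from general theory. In the model of [1], both actions reset the age, to different values and with different probabilities.

This raises the question: *can the optimality equation of [1] be solved directly?* It can, and we obtain the following results for the two-rate model.

- We prove the threshold theorem for every value of the cost parameter and against all causal policies (Theorem 4.1). A telescoping change of cost makes one rate cost a constant, after which a solution of the optimality equation can be written down. No discounting, value iteration or existence theorem for Markov decision processes (MDPs) is used.
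- We reprove [1, Theorem 4.6] for cost parameters up to the bound $\beta_{\max}$ used there (Theorem 4.2). If the low rate has the strictly smaller mean delay, the average cost is quasi-convex in a threshold variable. Otherwise it is optimal always to use the high rate. In the first case we also reduce the search for an age-optimal threshold to one scalar equation (Corollary 4.3).

The tools are classical. The change of cost is potential-based shaping [8], the form of the solution is suggested by the monotone case of optimal stopping [9], and the last step is the usual verification argument for average cost [10]. Our contribution is the explicit solution for this model.

Sections 2 and 3 recall the model and the problem. Section 4 states the results and proves the threshold theorem. Section 5 comments on more than two rates, and Section 6 gives a numerical check. The remaining proofs are in the appendices.

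## 2 System Model

The model is that of [1]. Rate $u\in\{1,2\}$ has delay $d_u$ and error probability $p_u$, where
$$d_1>d_2>0,\qquad 0<p_1<p_2<1 .$$
Thus $1$ is the low rate and $2$ is the high rate. We write
$$q_u\triangleq 1-p_u,\qquad \bar d_u\triangleq d_u/q_u,\qquad \beta_u\triangleq \bar d_u+d_u/2,\qquad [x]^+\triangleq\max\{x,0\},$$
and call $\bar d_u$ the *mean delay* of rate $u$.

Stage $i=0,1,\dots$ starts at time $D_i$, with $D_0=0$. At that time a fresh packet is generated and sent at a rate $u_i$, and the stage ends at $D_{i+1}=D_i+d_{u_i}$. Given the past and $u_i$, the packet is lost with probability $p_{u_i}$. The age $\Delta(t)$ grows at unit speed, and it drops to $d_{u_i}$ at time $D_{i+1}$ if the packet is delivered. We put $a_i\triangleq\Delta(D_i)$. The initial age $a_0\ge0$ is an arbitrary fixed number.

## 3 Optimization Problem

Let $\Pi$ be the set of causal policies. Such a policy chooses $u_i$, possibly at random, from the history up to time $D_i$. The goal is to attain
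$$\bar\Delta^*\triangleq\inf_{\pi\in\Pi}\bar\Delta(\pi),\qquad \bar\Delta(\pi)\triangleq\limsup_{n\to\infty}\frac{\mathbb E_\pi\big[\int_0^{D_n}\Delta(t)\,dt\big]}{\mathbb E_\pi[D_n]} .$$
A policy that does so is called *age-optimal*.

As in [1], the ratio is handled with a parameter $\beta\in\mathbb R$, in the manner of Dinkelbach [11]. This gives the following MDP.

- **States:** the ages $a\ge0$.
- **Actions:** the rates $u\in\{1,2\}$.
- **Transition probabilities:** the next state is $a+d_u$ with probability $p_u$, and $d_u$ with probability $q_u$.
- **Costs:** $C(a,u)\triangleq(a-\beta)d_u+\frac12d_u^2$.

The area under $\Delta$ in stage $i$ is $a_id_{u_i}+\frac12d_{u_i}^2$, so
$$\sum_{i=0}^{n-1}C(a_i,u_i)=\int_0^{D_n}\Delta(t)\,dt-\beta D_n. \tag{1}$$

*Problem 1 (Average cost MDP).* Minimize over $\pi\in\Pi$
$$J(\pi,\beta)\triangleq\limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\Big[\sum_{i=0}^{n-1}C(a_i,u_i)\Big].$$
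A minimizer is called *average-optimal*.

## 4 Structure of the Optimal Policy and Computation of the Threshold

### 4.1 Threshold Structure

#### 4.1.1 The threshold theorem

**Theorem 4.1** ([1, Theorem 4.1]). *For every $\beta\in\mathbb R$, some stationary deterministic policy $u_i=\zeta^*(a_i)$ is average-optimal for all initial ages. It can be taken in the following form, with a threshold $a^*\in[0,\infty]$ that is finite if $\bar d_1\ne\bar d_2$.*

*(i) If $d_1(1-p_2)\le d_2(1-p_1)$, that is, $\bar d_1\le\bar d_2$, then*
$$\zeta^*(a)=\begin{cases}2,&0\le a\le a^*,\\ 1,&a>a^*.\end{cases}\tag{2}$$

*(ii) If $d_1(1-p_2)\ge d_2(1-p_1)$, that is, $\bar d_1\ge\bar d_2$, then*
$$\zeta^*(a)=\begin{cases}1,&0\le a\le a^*,\\ 2,&a>a^*.\end{cases}\tag{3}$$

The range of the threshold is left implicit in [1]. The remark after the proof shows that $a^*=\infty$ must be allowed when $\bar d_1=\bar d_2$.

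#### 4.1.2 Proof of Theorem 4.1

We treat both cases together. Let $(f,s)=(2,1)$ in case (i) and $(f,s)=(1,2)$ in case (ii). Thus $f$ is the rate to be used first, and $s$ has the smaller mean delay. Define
$$w\triangleq d_f-q_f\bar d_s=q_f(\bar d_f-\bar d_s)\ge0,\qquad c_u\triangleq d_u\big(\bar d_s+\tfrac12d_u-\beta\big).$$

**Step 1: Make one rate cost a constant.** Under action $u$, the expected change of the age in one stage is $d_u-q_ua$. Adding $\bar d_s$ times this change to the cost gives
$$C(a,u)+\bar d_s(d_u-q_ua)=\begin{cases}c_s,&u=s,\\ c_f+wa,&u=f.\end{cases}\tag{4}$$
Also, $\mathbb E[a_{n+1}]\le p_2\mathbb E[a_n]+d_1$. Hence, under every policy,
$$0\le\mathbb E[a_n]\le a_0+d_1/q_2\quad\text{for all }n.\tag{5}$$

**Step 2: Choose one number.** For $\tau\in\mathbb R$ and $a\ge 0$, let
$$H_\tau(a)\triangleq\sum_{j\ge0}p_f^{\,j}\,[\tau-w(a+jd_f)]^+ .$$
One may think of $\tau-wa$ as the gain from an attempt at rate $f$, which is collected for as long as it is positive. The function $H_\tau(a)$ is continuous in $\tau$ and non-increasing in $a$. It satisfies
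$$0\le H_\tau\le[\tau]^+/q_f,\qquad H_\tau(a)=[\tau-wa]^++p_fH_\tau(a+d_f).\tag{6}$$

Consider the continuous function $\tau\mapsto\tau-q_fH_\tau(d_f)+q_sH_\tau(d_s)$. By (6), it equals $\tau$ for $\tau\le0$ and is at least $q_s(\tau-wd_s)$ for $\tau\ge0$. It therefore takes every real value, including $c_s-c_f$. So there are numbers $\tau$ and $g$ with
$$g=c_s-q_sH_\tau(d_s)=c_f+\tau-q_fH_\tau(d_f).\tag{7}$$
Set $a^*=0$ if $\tau\le0$, and $a^*=\tau/w$ if $\tau>0$, where $\tau/0=\infty$. If $\bar d_1\neq\bar d_2$, then $w>0$ and $a^*$ is finite.

**Step 3: Check the optimality equation.** Let $V(a)\triangleq\bar d_sa-H_\tau(a)$ and
$$R(a,u)\triangleq C(a,u)-g+p_uV(a+d_u)+q_uV(d_u)-V(a).$$
Substituting (4) and (7), and then (6), gives
$$\begin{aligned}
R(a,s)&=H_\tau(a)-p_sH_\tau(a+d_s),\\
R(a,f)&=wa-\tau+H_\tau(a)-p_fH_\tau(a+d_f)=[wa-\tau]^+ .
\end{aligned}$$
The first expression is non-negative, because $H_\tau$ is non-negative and non-increasing. It vanishes when $wa\ge\tau$, because both of its terms do. The second is non-negative and vanishes when $wa\le\tau$. Hence $R\ge0$, and $R(a,\zeta^*(a))=0$ for every $a>0$.

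**Step 4: Sum over the stages.** Under any $\pi\in\Pi$, the definition of $R$ gives
$$\mathbb E\sum_{i=0}^{n-1}C(a_i,u_i)=ng+\mathbb E\sum_{i=0}^{n-1}R(a_i,u_i)+V(a_0)-\mathbb E[V(a_n)].\tag{8}$$
By (5) and (6), $\mathbb E[V(a_n)]$ is bounded in $n$. Since $R\ge0$, we get $J(\pi,\beta)\ge g$. Under $\zeta^*$, all terms $R(a_i,u_i)$ with $i\ge1$ vanish, because $a_i\ge d_2>0$. So $\zeta^*$ has average cost $g$ and is average-optimal. ∎

*Remark.* Suppose that $\bar d_1=\bar d_2$, so that $w=0$. By (4) and (5), $J$ is then the long-run average of the constants $c_{u_i}$. A policy with a finite threshold uses $s$ in a positive fraction of the stages, since a fixed number of consecutive losses takes the age above the threshold. So if $c_f<c_s$, the only optimal threshold is $a^*=\infty$.

### 4.2 Algorithm Design

The search procedure of [1] rests on a second theorem. Consider a policy of the form (2) with any finite threshold. Let $m$ and $m+k$ be the numbers of high rate attempts that it allows before switching to the low rate, when the age starts from $d_1$ and from $d_2$, respectively. Then $m,k\ge0$. Put
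$$G_u\triangleq d_u(\beta_u-\beta),\qquad \delta\triangleq d_1-(k+1)d_2,\qquad\beta_{\max}\triangleq\min\{\beta_1,\beta_2\}.$$

**Theorem 4.2** ([1, Theorem 4.6]). *Let $\beta\le\beta_{\max}$.*

*(i) Suppose that $\bar d_1<\bar d_2$, so that $w=d_2-q_2\bar d_1>0$. The average cost of the policy above is the value at $y=p_2^m$ of*
$$J_1(y,k,\beta)=\frac{q_2p_2^ky\,G_1+q_1(1-y)G_2+q_1wp_2^ky\big((1-y)\delta-d_2\log_{p_2}y\big)}{q_2p_2^ky+q_1(1-y)}.\tag{9}$$
*For every integer $k\ge0$, this function is quasi-convex in $y\in(0,1]$.*

*(ii) Suppose that $\bar d_1\ge\bar d_2$. Then always using rate $2$ is average-optimal, and its average cost is $G_2$.*

*Proof.* Given in Appendix A. ∎

Expanding (9) gives the expression in [1], once two misprints in Table 1 there are corrected. The first term of $B_1$ should be $-A_1$, and $C_1$ should be $q_1G_2$.

The algorithm of [1] places a golden section search inside a loop over $k$, and that loop inside a bisection on $\beta$. The explicit solution makes this nesting unnecessary: we set $g=0$ in (7) and eliminate $\beta$.

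**Corollary 4.3.** *(i) If $\bar d_1<\bar d_2$, the equation*
$$\Phi(\theta)\triangleq w\sum_{j\ge0}p_2^{\,j}\left(\frac{\min\{\theta,(j+1)d_2\}}{\bar d_2}+\frac{[\theta-d_1-jd_2]^+}{\bar d_1}\right)=\frac{d_1-d_2}{2}\tag{10}$$
*has a unique positive root $\theta^*$, and $\theta^*\le d_1+\bar d_1(d_1-d_2)/(2w)$. The policy (2) with $a^*=\theta^*$ is age-optimal, and*
$$\bar\Delta^*=\beta_1-\frac{w}{\bar d_1}\sum_{j\ge0}p_2^{\,j}\,[\theta^*-d_1-jd_2]^+.\tag{11}$$

*(ii) If $\bar d_1\ge\bar d_2$, always using rate $2$ is age-optimal, and $\bar\Delta^*=\beta_2$.*

*Proof.* Given in Appendix B. ∎

The function $\Phi$ is increasing and piecewise linear, and each of its values is a finite sum plus a geometric tail. A single bisection therefore finds $\theta^*$ to any desired accuracy.

## 5 A Discussion on More Than Two Rates

Step 1 applies to any finite set of rates with positive delays and error probabilities below one. Suppose that one rate $s$ has both the smallest delay and the smallest mean delay, and take $\beta=\beta_s$. The left side of (4) is then
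$$q_u(\bar d_u-\bar d_s)\,a+\tfrac12d_u(d_u-d_s).$$
This is non-negative, and it vanishes for $u=s$. The expected ages are again bounded, so summing over the stages and using (1) shows that always using $s$ is age-optimal. For the average age, this settles the second of the two orderings discussed in [1, Section 5].

For other sets of rates, Step 2 would involve several unknowns. We make no claim about those cases.

## 6 Numerical Results

Table 1 evaluates (10) and (11) for $p_1=0.4$, $p_2=0.75$ and $d_2=1$, a setting used in [1, Table 2].

**Table 1: Age-optimal thresholds from Corollary 4.3**

| $d_1$ | 1.5 | 1.7 | 1.9 | 2.1 | 2.3 |
|---|---|---|---|---|---|
| $\theta^*$ | 0.67 | 1.27 | 2.43 | 4.97 | 16.40 |
| $(m,m+k)$ | (0,0) | (0,1) | (1,2) | (3,4) | (15,16) |
| $\bar\Delta^*$ | 3.250 | 3.683 | 4.082 | 4.380 | 4.498 |

The integer pairs agree with those reported in [1], up to the distinction between $(0,0)$ and $(0,1)$. These two pairs have the same average age, since both use only the low rate after the first low rate delivery.

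## 7 Conclusion

In the two-rate model of [1], a telescoping term makes the rate with the smaller mean delay cost a constant. The optimality equation then has an explicit solution with one unknown number, and the threshold theorem follows by substitution. The same calculation leads to the quasi-convexity theorem for $\beta\le\beta_{\max}$ and, when $\bar d_1<\bar d_2$, to a scalar equation for an age-optimal threshold.

## Appendix A: Proof of Theorem 4.2

Both parts use the following identity, which comes from the definition of $c_u$:
$$c_s-c_f=(d_s-d_f)\big(\beta_s-\beta+\tfrac12d_f\big).\tag{12}$$

**Part (i).** Here $(f,s)=(2,1)$. Write $p=p_2$, $q=q_2$ and $z=p^ky$.

*Step 1: The formula.* Take $y=p^m$. By (5), replacing $C$ with the modified cost (4) does not change the average cost. We have
$$c_1=G_1,\qquad c_2+w\bar d_2=G_2.\tag{13}$$
So the modified cost is $G_1$ at rate 1 and $G_2+w(a-\bar d_2)$ at rate 2.

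Call the stages between two consecutive successful deliveries a *round*. Consider a round that starts at age $a$ and allows $n$ high rate attempts. It ends with a low rate delivery with probability $p^n$. On average it has $p^n/q_1$ low rate stages and $(1-p^n)/q$ high rate stages. The expected sum of $a_i-\bar d_2$ over its high rate stages is
$$\sum_{j=0}^{n-1}p^j(a+jd_2-\bar d_2)=\frac{(1-p^n)(a-d_2)-np^nd_2}{q},$$
because the $j$th term equals $\varphi_j-\varphi_{j+1}$ with $\varphi_j=p^j(a+(j-1)d_2)/q$.

The process regenerates at low rate deliveries. A regeneration cycle consists of one round with $(a,n)=(d_1,m)$ and, on average, $(1-y)/z$ rounds with $(a,n)=(d_2,m+k)$. Totalled over a cycle and multiplied by $z$, the three expectations above become
$$\frac z{q_1},\qquad\frac{1-y}{q},\qquad\frac{z\big((1-y)\delta-md_2\big)}{q}.$$
The cycles and the initial segment have finite expected length and finite expected absolute cost. By the renewal reward theorem, the average cost is thus the expected cost of a cycle divided by its expected number of stages. This ratio is (9).

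*Step 2: Reduction to $y=1$.* As in [1], we follow the sign of the numerator of the derivative. Let $\kappa\triangleq d_2/\ln(1/p)$, so that $-d_2\log_py=\kappa\ln y$. Write (9) as $P/L$, and put $M\triangleq P'L-PL'$. Since $L$ is affine and positive on $(0,1]$,
$$M'=P''L=q_1wp^k\,(\kappa/y-2\delta)\,L .$$
It suffices to show that once $M$ is non-negative, it stays non-negative as $y$ increases to $1$.

If $2\delta\le\kappa$, this holds because $M$ is non-decreasing. If $2\delta>\kappa$, then $M$ first increases and then decreases, so it is enough to prove $M(1)\ge0$. By (13), (12) and $\beta\le\beta_1$,
$$\frac{M(1)}{q_1L(1)}=G_1-G_2+wp^k(\kappa-\delta)\ \ge\ \frac{(d_1-d_2)d_2}{2}-w\big(\bar d_2-p^k(\kappa-\delta)\big).\tag{14}$$

*Step 3: The inequality at $y=1$.* Assume $2\delta>\kappa$, and set
$$x\triangleq\frac{d_1-d_2}{\bar d_2},\qquad\ell\triangleq\frac{\kappa}{\bar d_2}=\int_0^1p^v\,dv,\qquad b\triangleq\frac{\kappa-\delta}{\bar d_2}=\ell-x+kq .$$
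The right side of (14) equals $d_2\bar d_2\big(\frac x2-\frac w{d_2}(1-p^kb)\big)$. We use four bounds.

- By Jensen's inequality, $\sqrt p\le\ell\le1$.
- From $2\delta>\kappa$ and $\delta\le d_1-d_2$, we get $x>\ell/2$ and $b<\ell/2<1$.
- From $\bar d_1>d_1$, we get $0<w/d_2<1-qd_1/d_2=p-x$.
- From $b<1$ and $0\le1-p^k\le kq$, we get $1-p^kb=1-b+(1-p^k)b\le1-\ell+x$.

Together they give
$$\frac{w}{d_2}\cdot\frac{1-p^kb}{x}\le(p-x)\Big(1+\frac{1-\ell}{x}\Big)\le\Big(\ell^2-\frac\ell2\Big)\frac{2-\ell}{\ell}=\frac12-(1-\ell)\Big(\frac32-\ell\Big)\le\frac12 .$$
Hence $M(1)\ge0$, and $J_1$ is quasi-convex.

**Part (ii).** Here $(f,s)=(1,2)$. By (12) and $\beta\le\beta_2$, the number $\tau\triangleq c_2-c_1$ is negative. So $H_\tau\equiv0$, and (7) holds with $g=c_2=G_2$. Step 3 of Section 4.1.2 gives $R\ge0$ and $R(\cdot,2)\equiv0$, and the claim follows from (8). ∎

## Appendix B: Proof of Corollary 4.3

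Suppose that $\beta$ and $\tau$ satisfy (7) with $g=0$. By (1) and (8), under any policy,
$$\mathbb E\int_0^{D_n}\Delta(t)\,dt=\beta\,\mathbb E[D_n]+\mathbb E\sum_{i=0}^{n-1}R(a_i,u_i)+O(1).$$
Dividing by $\mathbb E[D_n]\ge nd_2$ gives $\bar\Delta(\pi)\ge\beta$. Equality holds if $R(a_i,u_i)=0$ for all $i\ge1$, and in particular for the threshold policy determined by $\tau$. It remains to find such a pair $(\beta,\tau)$.

**Part (i).** On $[0,\infty)$, the function $\Phi$ is continuous and strictly increasing, with $\Phi(0)=0$ and $\Phi(\theta)\ge w(\theta-d_1)/\bar d_1$. This gives the existence and uniqueness of $\theta^*$, and the bound on it.

With $\tau=w\theta^*$, equation (10) reads
$$\frac{\tau-q_2H_\tau(d_2)}{d_2}+\frac{q_1H_\tau(d_1)}{d_1}=\frac{d_1-d_2}{2}.$$
Take $\beta=\beta_1-q_1H_\tau(d_1)/d_1$, which is the right side of (11). Then
$$c_1=q_1H_\tau(d_1),\qquad c_2=d_2\Big(\frac{q_1H_\tau(d_1)}{d_1}-\frac{d_1-d_2}{2}\Big)=q_2H_\tau(d_2)-\tau .$$
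So (7) holds with $g=0$.

**Part (ii).** Here $\beta_{\max}=\beta_2$. Take $\beta=\beta_2$ in part (ii) of Appendix A. Then $g=G_2=0$ and $R(\cdot,2)\equiv0$. ∎
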